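# Neural Networks for the Implied Volatility of Basket Options: Tractability Below the Forward and Hardness Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a neural network must be to reproduce the implied volatility of a Black–Scholes basket option on $d$ assets with uniform error $\varepsilon$. Log-prices, volatilities and the interest rate are bounded, the time to maturity ranges over $(0,T]$, and the eigenvalues of the covariance matrix are at least $\lambda$. For strikes at or below the forward, one network of size polynomial in $d$, $1/\varepsilon$ and $1/\lambda$ covers all such models. Above the forward no such bound exists unless $\mathrm{NP}\subset\mathrm{P/poly}$. Under the non-uniform exponential time hypothesis, it fails at every fixed log-moneyness in $(0,1]$. Polynomial size is recovered on both sides for chain correlations, and also when the volatility of long-only portfolios has a fixed positive lower bound. The proofs rest on an error bound for the short-maturity limit which, at and above the forward, is independent of the dimension and the correlations.

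## 1 Introduction

Option prices are quoted and compared through their implied volatility. A parametric pricer, which is trained once and then evaluated for many times, states and parameters, should be accurate on this scale.

Glau and Wunderlich [15] use this criterion for their deep parametric PDE method. They extend the implied volatility to baskets and report good accuracy for up to eight assets. They also find that the error peaks at short maturities and away from the money, and they evaluate it only where the time value of the option exceeds a threshold.

Bounds on the absolute price error do not cover the excluded region. At log-moneyness $k$ and time to maturity $t$, the time value is roughly $\exp(-k^2/(2\sigma^2t))$. An absolute error $\varepsilon$ therefore stops determining the implied volatility once $k^2/t$ is much larger than $\log(1/\varepsilon)$.

We ask whether networks still avoid the curse of dimensionality when the error is measured in implied volatility. The answer depends on which side of the forward the strike lies.

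### 1.1 Literature Review

Networks of size polynomial in $d$ and $1/\varepsilon$ approximate Black–Scholes prices in absolute error [17]. Related results cover parametric families [7] and the uniform norm in exponential Lévy models [16]. Faster rates hold for maximum options on independent assets [11]. The hardness results in [12] concern computations with a given network, not the size needed to represent a solution.

The short-maturity limit of the basket implied volatility goes back to Avellaneda, Boyer-Olson, Busca and Friz [5]. Bayer, Friz and Laurence [6] showed that the most likely configuration behind it bifurcates at a critical strike above the forward, already for two assets, and that the usual expansion breaks down there. Our lower bound can be seen as a high-dimensional form of this bifurcation. Extreme strikes are treated in [18] and the short-maturity skew in [13]. These asymptotic results concern a fixed basket.

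Relative accuracy for sums of lognormals is studied in rare-event simulation [4, 8], with efficiency measured in fixed dimension as the threshold becomes extreme. For example, the relative second-moment bound for the general left-tail estimator in [8] is exponential in $d$. We know of no earlier bounds on the network size needed for the basket implied volatility that are explicit in $d$ and uniform in the maturity.

### 1.2 Main Contribution

The following results hold for volatilities at most one. Network errors are uniform over the bounded domain of Section 2.2.

- **Below the forward.** For $k\le0$, a network of size $(d/(\lambda\varepsilon))^{O(1)}$ suffices for all covariance matrices $\Sigma\succeq\lambda I$ together (Theorem 2).
- **Above the forward.** No such bound holds unless $\mathrm{NP}\subset\mathrm{P/poly}$. Under the non-uniform exponential time hypothesis, each fixed $k\in(0,1]$ requires size $d^{c\log d}$ for infinitely many $d$, at an accuracy and a maturity that are only polylogarithmically small (Theorem 3). In terms of the accuracy this is $\exp(c\varepsilon^{-1/7})$, while $(d/\lambda)^{O(1)}\exp(O(\varepsilon^{-4}))$ always suffices.
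- **Structured models.** Polynomial size suffices on both sides for the chain correlations of [15]. It also suffices when all correlations and volatilities exceed fixed positive constants (Theorem 2).
- **Short maturities.** For $k\ge0$, the implied volatility is within $21\sqrt t$ of its short-maturity limit, in every dimension and also at critical strikes (Theorem 1).

Section 2 fixes the setting and Section 3 treats short maturities. The networks are constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 concludes.

## 2 The Parametric Implied Volatility

### 2.1 Basket Options in the Black–Scholes Model

Let $x\in\mathbb R^d$ be the log-prices, $r$ the interest rate and $t=\tau^2$ the time to maturity. The covariance matrix $\Sigma=(\rho_{ij}\sigma_i\sigma_j)$ is positive definite. After rescaling prices and time, the strike is $1$ and all $\sigma_i\le1$.

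Write $\Sigma=AA^\top$, where $A$ has rows $a_i$ and need not be square. With a standard Gaussian vector $Z$, set
$$
\bar S=\frac1d\sum_ie^{x_i},\qquad p_i=\frac{e^{x_i}}{d\bar S},\qquad k=-rt-\log\bar S,\qquad M=\sum_ip_ie^{\tau a_i\cdot Z-t\sigma_i^2/2}.
$$
The strike is above the forward exactly when $k>0$. We have $\mathbb EM=1$ and $\mathbb EM^2\le e^t$. The normalised call and put prices are
$$
O_\pm(k)=\mathbb E\big(\pm(M-e^k)\big)_+,\qquad O_+(k)-O_-(k)=1-e^k,
$$
and the solution of the pricing PDE is $\bar S\,O_+(k)$.

The implied volatility $\sigma_{\rm iv}$ of [15] is the number for which $O_\pm(k)$ is unchanged when $M$ is replaced by $e^{vZ_1-v^2/2}$ with $v=\sigma_{\rm iv}\tau$. Equivalently, the price $\min\{O_+(k),O_-(k)\}$ of the out-of-the-money option equals
$$
\mathrm{BS}(k,v)=\frac1{\sqrt{2\pi}}\int_0^v\exp\Big(\frac k2-\frac{k^2}{2y^2}-\frac{y^2}8\Big)\,dy. \tag{1}
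$$
For $0<\sigma\le1$,
$$
\partial_\sigma\log\mathrm{BS}(k,\sigma\tau)\ge e^{-t/8},\qquad\text{and}\qquad \partial_\sigma\log\mathrm{BS}(k,\sigma\tau)\ge k^2/t\quad\text{if }t\le1. \tag{2}
$$
The first bound holds because the integrand is at most $e^{v^2/8}$ times its value at $v$. For the second, substitute $y=vy'$ and differentiate to get $\partial_v\log\mathrm{BS}\ge1/v+k^2/v^3-v/4$.

### 2.2 Parametrisation

Fix $R\ge2$ and $T\ge1$. For $\lambda\in(0,1]$, let $\mathcal D$ be the set of $(t,x,r,\Sigma)$ with
$$
0<t\le T,\qquad |x_i|\le R,\qquad |r|\le R,\qquad\sigma_i\le1,\qquad\Sigma\succeq\lambda I.
$$
On $\mathcal D$ we have $|k|\le\kappa:=R(1+T)$.

For $w$ in the probability simplex, let $\sigma(w)=\sqrt{w^\top\Sigma w}$. The smallest volatility of a long-only portfolio is $\underline\sigma=\min_w\sigma(w)\ge\sqrt{\lambda/d}$. If all $\rho_{ij}\ge\rho>0$, then $\underline\sigma\ge\sqrt\rho\,\min_i\sigma_i$.

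We speak of *chain correlations* if $\rho_{ij}=\hat\rho_i\cdots\hat\rho_{j-1}$ for $i<j$. This is the parametrisation of [10] used in [15].

### 2.3 Neural Networks

A network of size at most $N$ is an acyclic computation graph with at most $N$ nodes and edges, whose weights and biases have modulus at most $2^N$. A node applies the identity, ReLU, $\tanh$ or softplus to an affine combination of earlier values. A node may instead multiply two earlier values, one of which is always bounded by $2$. This includes the gated layers of [15]. Our upper bounds use only ReLU and identity nodes.

On bounded inputs, all values and all amplifications of rounding errors are at most $2^{\mathrm{poly}(N)}$. Hence a Boolean circuit of size $\mathrm{poly}(N,b)$ evaluates the network to precision $2^{-b}$.

## 3 Uniform Short-Maturity Asymptotics

Let $\gamma$ be standard Gaussian measure and $\Phi$ the normal distribution function. We use four known facts. In the first two, $S$ is a Borel set with $\gamma(S)\ge\Phi(z)$.

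- **(G1)** The closed $h$-neighbourhood of $S$ has measure at least $\Phi(z+h)$ (isoperimetry, see [23]).
- **(G2)** $\gamma(S+y)\ge\Phi(z-|y|)$, by the Neyman–Pearson lemma.
- **(G3)** The median of a convex function of $Z$ is at most its mean [22].
- **(G4)** An $L$-Lipschitz function of $Z$ exceeds its mean by $h$ with probability at most $e^{-h^2/(2L^2)}$ [23].

### 3.1 The Limit

Define
$$
f(y)=\log\sum_ip_ie^{a_i\cdot y},\qquad H(w)=\sum_iw_i\log\frac{w_i}{p_i},\qquad m(\beta)=\max_w\,[\beta\sigma(w)-H(w)].
$$
The Gibbs variational principle gives $f(y)=\max_w[w\cdot Ay-H(w)]$. Using the minimax theorem for negative $\beta$, we obtain
$$
m(\beta)=\max_{|y|\le\beta}f(y)\quad(\beta\ge0),\qquad m(\beta)=\min_{|y|\le|\beta|}f(y)\quad(\beta\le0). \tag{3}
$$
The function $m$ is convex, vanishes at $0$ and has slopes in $[\underline\sigma,1]$. Put $s(\beta)=m(\beta)/\beta$ and $s(0)=\sigma(p)$. The limit formula of [5] takes the form
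$$
\sigma_0(k)=s(m^{-1}(k)),
$$
which equals $k/m^{-1}(k)$ for $k\ne0$.

**Lemma 1.** *The function $s$ is non-decreasing, and*
$$
|s(\beta)-s(\beta')|\le|\beta-\beta'|\min\{2,1/|\beta'|\}.
$$

*Proof.* Let $w$ attain the maximum defining $m(\beta)$. Comparison with $p$ and Pinsker's inequality give
$$
H(w)\le\beta(\sigma(w)-\sigma(p))\le|\beta|\,\|w-p\|_1\le|\beta|\sqrt{2H(w)}.
$$
Thus $H(w)\le2\beta^2$ and $0\le m(\beta)-\beta\sigma(p)\le\beta^2/2$. In particular, $s$ is continuous at $0$. For almost every $\beta$ we have $m'(\beta)=\sigma(w)$, so $s'(\beta)=H(w)/\beta^2\in[0,2]$.

For the other bound, write $\beta'(s(\beta)-s(\beta'))=m(\beta)-m(\beta')-(\beta-\beta')s(\beta)$. Both $s$ and the slopes of $m$ lie in $[0,1]$. ∎

### 3.2 Quantiles of the Basket

Let $\psi(z)$ be the $\Phi(z)$-quantile of $\log M$, so that $\log M$ has the law of $\psi(Z_1)$.

**Lemma 2.** *All difference quotients of $\psi$ lie in $[\underline\sigma\tau,\tau]$. Moreover, $\psi(0)\le0$ and*
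$$
|\psi(z)-m(\tau z)|\le t\,(\tfrac12+2|z|). \tag{4}
$$

*Proof.* As a function of $Z$, $\log M$ is $\tau$-Lipschitz, so (G1) gives the upper bound on the slopes.

Let $w$ minimise $\sigma(\cdot)$ and put $e=A^\top w/\underline\sigma$. This is a unit vector, and optimality gives $a_i\cdot e\ge\underline\sigma$ for all $i$. Moving $Z$ by $-he$ lowers $\log M$ by at least $\underline\sigma\tau h$. Hence (G2) gives the lower bound on the slopes. By (G3), $\psi(0)\le\mathbb E\log M\le0$.

Let $Q(z)$ be the $\Phi(z)$-quantile of $f(\tau Z)$. Since $Q-t/2\le\psi\le Q$, it suffices to prove
$$
m(\tau z)\le Q(z)\le m(\tau z)+t(\tfrac12+2|z|).
$$
The left inequality follows from $f(\tau Z)\ge\tau w\cdot AZ-H(w)$, a bound also used in [18].

For the right inequality, take $\theta\in(0,1]$. By Jensen's inequality and (G3), the set
$$
S=\{\zeta:f(\tau\zeta/\theta)\le t/(2\theta^2)\}
$$
has measure at least $1/2$. The choice $\theta=1$ settles the case $z=0$. For $\theta<1$ and $\zeta\in S$, convexity gives
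$$
f(\tau(\zeta+y))\le\frac t{2\theta}+(1-\theta)f\Big(\frac{\tau y}{1-\theta}\Big).
$$
If $z>0$, we let $y$ range over $|y|\le z$ and apply (G1). If $z<0$, we choose $y$ to minimise the right side over $|y|\le|z|$ and apply (G2). In both cases (3) yields
$$
Q(z)\le\frac t{2\theta}+\tau z\,s\Big(\frac{\tau z}{1-\theta}\Big)\le m(\tau z)+\frac t{2\theta}+\frac{2\theta}{1-\theta}\,tz^2,
$$
where the last step uses Lemma 1. Now take $\theta=1/(1+2|z|)$. ∎

### 3.3 The Error Bound

**Theorem 1.** *Let $\Sigma$ be positive definite with all $\sigma_i\le1$, and let $p$ be any positive weights summing to one. For all $t>0$ and $k\in\mathbb R$, we have $\underline\sigma\le\sigma_{\rm iv}\le1$ and*
$$
|\sigma_{\rm iv}-\sigma_0(k)|\le\begin{cases}21\sqrt t,&k\ge0,\\ 21\sqrt t/\underline\sigma,&k<0.\end{cases}
$$

*Proof.* Let $v=\sigma_{\rm iv}\tau$ and $\ell(z)=vz-v^2/2$. By definition,
$$
\max_z\int_z^\infty(e^\psi-e^k)\,d\gamma=O_+(k)=\max_z\int_z^\infty(e^\ell-e^k)\,d\gamma.
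$$
The maxima are attained at $\psi^{-1}(k)$ and $\ell^{-1}(k)$. So $\int_z^\infty(e^\psi-e^\ell)\,d\gamma$ is non-negative at the first point and non-positive at the second. It vanishes at some $z_0$ between them, and then $k$ lies between $\psi(z_0)$ and $\ell(z_0)$.

Both $e^\psi$ and $e^\ell$ have mean one. Their difference therefore integrates to zero on each side of $z_0$, and $\psi-\ell$ has two distinct zeros. Thus $v$ is a difference quotient of $\psi$, which proves $\underline\sigma\le\sigma_{\rm iv}\le1$. For the rest we may assume $\tau\le1$.

*Step 1: comparison with $s(\beta_0)$, where $\beta_0=\tau z_0$.* Let $J$ be the half-line that starts at $z_0$ and points away from the origin. Rolle's theorem, applied to $\theta\mapsto\int_Je^{\ell+\theta(\psi-\ell)}d\gamma$, gives a convex combination $\chi$ of $\psi$ and $\ell$ with
$$
\mathbb E_\nu[\psi-\ell]=0,\qquad d\nu\propto\mathbf 1_J\,e^\chi\,d\gamma.
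$$
Here $|\chi'|\le1$. Write $y=|z-z_0|$, so that $|z|=|z_0|+y$ on $J$. Integration by parts in $y$ gives
$$
\mathbb E_\nu[y|z|]\le1+\mathbb E_\nu y\le1+\mathbb E_\nu|z|.
$$
The law of $|z|$ has a non-decreasing density with respect to $\mathcal N(-1,1)$ conditioned to be positive. That law has mean $0.525\ldots$, so $\mathbb E_\nu|z|\ge1/2$.

By (4) and Lemma 1,
$$
\big|\psi(z)-\ell(z)-\tau z\,(s(\beta_0)-\sigma_{\rm iv})\big|\le t\,(1+2|z|+2y|z|).
$$
The $\nu$-mean of the right side is at most $t(3+4\mathbb E_\nu|z|)\le10t\,\mathbb E_\nu|z|$. Since $z$ has constant sign on $J$, we conclude that
$$
|\sigma_{\rm iv}-s(\beta_0)|\le10\tau. \tag{5}
$$

*Step 2: comparison of $\beta_0$ with $\beta_1=m^{-1}(k)$.* As $k$ lies between $\psi(z_0)$ and $\ell(z_0)$, the bounds (4) and (5) give
$$
|m(\beta_1)-m(\beta_0)|\le t/2+10\tau|\beta_0|. \tag{6}
$$
Dividing the right side by $\underline\sigma$ bounds $|\beta_1-\beta_0|$. Lemma 1 then yields $|s(\beta_1)-s(\beta_0)|\le11\tau/\underline\sigma$, which proves the case $k<0$.

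Let $k\ge0$. Then $\beta_1\ge0$, and $\beta_0\ge0$ because $\psi(0)\le0$ and $\ell(0)\le0$. Put $\beta=\max\{\beta_0,\beta_1\}$. If $\beta\le\tau$, Lemma 1 gives $|s(\beta_1)-s(\beta_0)|\le2\tau$. Otherwise, monotonicity of $s$ and (6) give
$$
\beta\,|s(\beta_1)-s(\beta_0)|\le|m(\beta_1)-m(\beta_0)|\le11\tau\beta.
$$
Together with (5), this completes the proof. ∎

The order $\sqrt t$ cannot be improved uniformly over models. For two equally weighted assets with unit volatilities and correlation tending to $-1$, we have $\sigma_0(0)\to0$. At the same time $M$ tends in law to $e^{-t/2}\cosh(\tau Z_1)$, whose at-the-money implied volatility is of order $\sqrt t$.

## 4 Approximation Properties

We proceed in two steps. We first give algorithms with small relative error whose cost is polynomial in $1/t$. Theorem 1 then removes the dependence on $t$, and the algorithms are converted into networks. Constants in this section may depend on $R$ and $T$.

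### 4.1 Prices with Small Relative Error

Let $\pi_\pm(k)=\mathbb P(\pm(\log M-k)>0)$.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $0<\sigma_*\le\underline\sigma$, $t\le T$ and $\Lambda=C_0/(\sigma_*^2t)$. Then $\Lambda\ge1$, and on $[-\kappa-1,\kappa+1]$ the functions $\log\pi_\pm$ and $\log O_\pm$ are $\Lambda$-Lipschitz and at least $-\Lambda$.*

*Proof.* We have $\pi_\pm=\Phi(\mp\psi^{-1})$. By Lemma 2, both $|\psi^{-1}|$ and its Lipschitz constant are $O(1/(\sigma_*\tau))$ on $[-\kappa-2,\kappa+2]$. Since $0\le(\log\Phi)'(z)\le1+|z|$, the claims for $\pi_\pm$ hold on this interval with some $\Lambda'=O(1/(\sigma_*^2t))$. Next,
$$
O_\pm(k)=\int_0^\infty e^{k\pm y}\pi_\pm(k\pm y)\,dy\ge\frac{e^k\pi_\pm(k)}{2(1+\Lambda')}.
$$
As $|O_\pm'(k)|=e^k\pi_\pm(k)$, the remaining claims follow. ∎

We use the following theorem of Applegate and Kannan [3]. Let $g$ be concave and $L$-Lipschitz on $[-B,B]^n$. A randomised algorithm estimates $\int e^g$ over this cube with relative error $\eta$ and failure probability $\delta$. Its cost, including the number of evaluations of $g$, is polynomial in $n$, $B$, $L$, $1/\eta$ and $\log(1/\delta)$.

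If $g$ is concave only in the last $n-D$ variables, we apply this on each slice of a grid of mesh $\eta/(L\sqrt D)$ in the first $D$ variables. For fixed $D$ the cost remains polynomial.

**Proposition 1.** *For rational data $(t,k,p,\Sigma)$ arising from $\mathcal D$, the following prices can be estimated with relative error $\eta$ and success probability $3/4$, in time polynomial in $d$, $1/\lambda$, $1/t$, $1/\eta$ and the input length:*

*(a) the put price $O_-(k)$;*

*(b) the call price $O_+(k)$ for chain correlations;*

*(c) the call price $O_+(k)$ if $\underline\sigma\ge\sigma_*$ for a fixed $\sigma_*>0$, on which the polynomial depends.*

*Proof.* It suffices to reach relative error $O(\eta)$. Take $\Lambda$ from Lemma 3, with $\sigma_*=\sqrt{\lambda/d}$ in (a) and (b). Absolute errors $O(\eta e^{-\Lambda})$ are then admissible. All payoffs below are at most $M+2e^k$. By the Cauchy–Schwarz inequality, we may therefore restrict $Z$ to a cube $[-B,B]^d$ with $B$ polynomially bounded.

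For (a) and (c), we write the payoff as a difference $h_1-h_2$. With $L=2\Lambda$, set
$$
h_2(u)=\frac{e^k}L\min\{1,e^{\pm L(u-k)}\},\qquad h_1(u)=\big(\pm(e^u-e^k)\big)_++h_2(u).
$$
Differentiation shows that $\log h_1$ and $\log h_2$ are concave and $L$-Lipschitz. They are non-decreasing for the call and non-increasing for the put. Lemma 3 gives
$$
\mathbb Eh_2(\log M)=e^k\int_0^\infty e^{-Ly}\pi_\pm(k\mp y)\,dy\le\frac{e^k}L\big(2\pi_\pm(k)+e^{-L}\big)\le\tfrac32O_\pm(k).
$$
So it is enough to estimate each $\mathbb Eh_j(\log M)$ with relative error $\eta$, up to admissible absolute errors.

*(a)* The function $\log M$ is convex in $Z$, and $\log h_j$ is concave and non-increasing. Hence $\log h_j(\log M)-|Z|^2/2$ is concave, and [3] applies.

*(b)* We use a rounded dynamic programme, as is common for Asian options [2]. Put $Y_1=Z_1$, $e^{U_0}=0$ and
$$
Y_{i+1}=\hat\rho_iY_i+\sqrt{1-\hat\rho_i^2}\,Z_{i+1},\qquad U_i=\log\big(e^{U_{i-1}}+p_ie^{\tau\sigma_iY_i-t\sigma_i^2/2}\big).
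$$
Then $U_d$ has the law of $\log M$. Round $Z_i$, $Y_i$ and $U_i$ to $\delta\mathbb Z$ at each step. The error in $Y_i$ is at most $2i\delta$. Since $\log(e^u+e^{u'})$ is 1-Lipschitz in the maximum norm, the error in $U_d$ is at most $\delta'=(1+2\tau)d\delta$.

The rounded pairs $(Y_i,U_i)$ form a Markov chain with a number of states polynomial in $d$, $B$ and $1/\delta$. Its expected payoff is computed by matrix multiplication, and polynomially many bits of precision suffice. Up to an admissible error, the result lies between $e^{-\delta'}O_+(k+\delta')$ and $e^{\delta'}O_+(k-\delta')$. By Lemma 3 we may take $\delta'=\eta/(1+\Lambda)$.

*(c)* We show that concavity fails only in boundedly many directions. A similar splitting is used for low-rank Ising models in [20].

Absorb the factors $e^{-t\sigma_i^2/2}$ into $p$ and renormalise, so that $\log M=b+f(\tau Z)$ for a constant $b$. For $\Gamma>1$, define
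$$
W=\Big\{w:\sum_iw_i^2/p_i\le\Gamma\Big\},\qquad f_W(y)=\max_{w\in W}\,[w\cdot Ay-H(w)],
$$
where $w$ ranges over the simplex. The function $f_W\le f$ is 1-Lipschitz and can be evaluated by convex programming.

The unconstrained maximiser satisfies $\sum_iw_i^2/p_i=e^{f(2y)-2f(y)}$. At $y=\tau Z$, this exponent is $4\tau$-Lipschitz in $Z$ and has mean at most $2t$. Choose $\log\Gamma=2T+\sqrt{128C_0}/\sigma_*$. Then (G4) gives
$$
\mathbb P\big(f_W(\tau Z)\ne f(\tau Z)\big)\le e^{-4\Lambda}.
$$
Replacing $f$ by $f_W$ thus changes $\mathbb Eh_j$ by $O(e^{-2\Lambda})$, which is admissible if $e^{-\Lambda}\le\eta$. If instead $e^{-\Lambda}>\eta$, then $O_+(k)>\eta$, and we use (a) with accuracy $\eta^2$ and put–call parity.

The matrix $\sum_ip_ia_ia_i^\top$ has trace at most one. Rotating $Z$ to diagonalise it approximately, we arrange that $\sum_ip_i(a_i\cdot u)^2\le2/D$ for all unit vectors $u$ supported on the last $d-D$ coordinates. (If $d\le D$, the grid alone suffices.) For such $u$ and $w\in W$, the Cauchy–Schwarz inequality gives
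$$
\sum_iw_i(a_i\cdot u)^2\le\omega:=\sqrt{2\Gamma/D}.
$$
A second application gives $\nabla^2H(w)[\xi,\xi]=\sum_i\xi_i^2/w_i\ge(\xi\cdot Au)^2/\omega$. So if $w$ attains $f_W(y)$, every $w'\in W$ satisfies
$$
w'\cdot Ay-H(w')\le f_W(y)-\frac{((w'-w)\cdot Au)^2}{2\omega}.
$$
It follows that $f_W(y+hu)\le f_W(y)+h\,w\cdot Au+\omega h^2/2$ for all real $h$.

Since $Lt=2C_0/\sigma_*^2$, a constant $D$ achieves $Lt\omega\le1$. Consider
$$
g(\zeta)=\log h_j\big(b+f_W(\tau\zeta)\big)-|\zeta|^2/2.
$$
Along each direction $u$ as above, $g$ has a supporting line from above at every point. It is therefore concave in the last $d-D$ variables, and slice-wise integration applies. ∎

### 4.2 From Algorithms to Networks

The next lemma combines Adleman's derandomisation [1] with a median over shifted grids, related to the construction in [24]. See [21] for general translations of algorithms into networks.

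**Lemma 4.** *Let $\mathcal X\subset[-B,B]^n$ with $B\in\mathbb N$, and let $\varphi:\mathcal X\to[0,1]$. Suppose a randomised algorithm takes $\hat\xi\in2^{-b}\mathbb Z^n$ and runs in time $S$. Suppose that with probability at least $3/4$ its output is within $\varepsilon$ of $\varphi(\xi)$ for all $\xi\in\mathcal X$ with $|\xi-\hat\xi|_\infty\le2^{-b}$. Then a ReLU network of size $\mathrm{poly}(n,b,S,B)$ approximates $\varphi$ on $\mathcal X$ with uniform error $\varepsilon$.*

*Proof.* Take the median of $O(n(b+B))$ independent runs. By a union bound, one choice of the random bits works for all relevant grid points. Fixing it gives a Boolean circuit of polynomial size, which a ReLU network reproduces exactly on binary inputs.

For $j=0,\dots,2n$, put $y_i^j=2^b(\xi_i+B)+j/(2n+1)$. Extract the binary digits of $\lfloor y_i^j\rfloor$ by repeated comparison and subtraction. Each comparison uses a ramp that equals $0$ below $-1/(2n+1)$ and $1$ above $0$. The extraction is exact unless the fractional part of $y_i^j$ exceeds $2n/(2n+1)$. For each $i$, this happens for at most one $j$.

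Hence at least $n+1$ of the $2n+1$ copies pass a grid point within $2^{-b}$ of $\xi$ to the circuit. The median of all outputs is then within $\varepsilon$ of $\varphi(\xi)$. A ReLU sorting network computes this median. ∎

### 4.3 Upper Bounds on the Network Size

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$. On each of the following subsets of $\mathcal D$, a single ReLU network with input $(t,x,r,\Sigma)$ approximates $\sigma_{\rm iv}$ with uniform error $\varepsilon$ and has at most the stated size.*

| | Subset of $\mathcal D$ | Size |
|---|---|---|
| (a) | $k\le0$ | $(d/(\lambda\varepsilon))^C$ |
| (b) | chain correlations | $(d/(\lambda\varepsilon))^C$ |
| (c) | $\underline\sigma\ge\sigma_*>0$ | $(d/(\lambda\varepsilon))^C$ |
| (d) | $k\ge0$ | $(d/\lambda)^C\exp(C\varepsilon^{-4})$ |

*The constant $C$ depends only on $R$ and $T$, and in (c) also on $\sigma_*$.*

*Proof.* Regard $\sigma_{\rm iv}$ as a function of $(t,k,p,\Sigma)$. Set $t_0=(\varepsilon/130)^2\lambda/d$ in (a)–(c), and $t_0=(\varepsilon/130)^2$ in (d). By Theorem 1, applied twice, replacing $t$ by $\max\{t,t_0\}$ changes $\sigma_{\rm iv}$ by at most $\varepsilon/3$.

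For $t\ge t_0$, coupling through $A=\Sigma^{1/2}$ shows that the prices are Lipschitz in the data with a polynomial constant. By (1), $\partial_\sigma\mathrm{BS}(k,\sigma\tau)\ge\exp(-\mathrm{poly}(d,1/\lambda,1/\varepsilon))$ for $\sqrt{\lambda/(2d)}\le\sigma\le1$. So polynomially many bits of the input determine $\sigma_{\rm iv}$ within $\varepsilon/3$. From these bits we compute nearby rational data in the same class, with $R$ enlarged and $\lambda,\sigma_*$ halved.

In (a)–(c), Proposition 1 estimates the out-of-the-money price with relative error $\eta$. We invert (1) by bisection on $\sigma\in[0,1]$. By (2), the error is at most $\varepsilon/3$ if $\eta$ is a small constant multiple of $\varepsilon$.

In (d), Proposition 1(a) and put–call parity give the call price with absolute error $O(\eta)$. We invert (1) on $[\varepsilon/6,1]$, clipping at the endpoints. On this interval the derivative with respect to $\sigma$ is at least $\exp(-O(\varepsilon^{-4}))$. Thus $\eta=\exp(-O(\varepsilon^{-4}))$ gives error at most $\varepsilon/3$.

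Lemma 4 turns these algorithms into networks of the stated sizes. ∎

Since $\sigma_{\rm iv}\ge\sqrt{\lambda/d}$, parts (a)–(c) also hold for the relative error in the implied volatility, which is the quantity reported in [15].

## 5 Hardness Above the Forward

Below the forward, (3) minimises a convex function over a ball. Above the forward it maximises one. Maximising general cubic forms over a sphere is NP-hard [26]. We show that the special functions $f$ are hard as well, even when the model is fixed and only the asset prices vary.

### 5.1 Encoding a Graph in the Asset Prices

For a simple graph $G$ on $\{1,\dots,n\}$ with edge set $E$, let
$$
q(\xi)=-\sum_{\{l,l'\}\in E}\xi_l\xi_{l'},\qquad q^*=\max_{\xi\in\{\pm1\}^n}q(\xi)=2\operatorname{maxcut}(G)-|E|.
$$

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $n\ge3$, $k\in(0,1]$ and*
$$
d\ge C_1n^{13}k^{-6}e^{11\sqrt{nk}},\qquad\varepsilon_0=10^{-5}k^3n^{-7}. \tag{7}
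$$
*There are a $d\times d$ correlation matrix $\Sigma\succeq I/2$ and thresholds $\vartheta_j\in(0,1)$, indexed by the integers $|j|\le n^2$, that do not depend on the graph. Every graph $G$ has weights $p$ with $dp_i\in[1/2,2]$ such that, for all $t\le(\varepsilon_0/21)^2$,*
$$
q^*\ge j+1\ \Longrightarrow\ \sigma_{\rm iv}\ge\vartheta_j+3\varepsilon_0,\qquad q^*\le j-1\ \Longrightarrow\ \sigma_{\rm iv}\le\vartheta_j-3\varepsilon_0.
$$

*Proof. The model.* Draw $\xi^1,\dots,\xi^d$ independently and uniformly from $\{\pm1\}^n$. By Hoeffding's inequality, with probability at least $1-2^{n+1}e^{-2n}$ every non-constant multilinear monomial has a sample mean of modulus at most $\delta=2\sqrt{n/d}$. Fix such a sample, which is a small-bias set in the sense of [25].

Let $V$ have rows $\xi^i/\sqrt n$, and put
$$
A=2^{-1/2}(V\mid I),\qquad\Sigma=\tfrac12(VV^\top+I).
$$
With $\eta=k^2/(144n^5)$, choose
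$$
p_i=\frac{1+\eta q(\xi^i)}{d\,\mathcal Z},\qquad\mathcal Z=\frac1d\sum_i\big(1+\eta q(\xi^i)\big).
$$
Then $|\mathcal Z-1|\le\delta$ and $dp_i\in[1/2,2]$.

*The thresholds.* Given $j$, choose $\alpha>0$ with $k/n\le\alpha^2\le3k/n$ and
$$
n\log\cosh\alpha+\eta j\tanh^2\alpha=k. \tag{8}
$$
This is possible by continuity. Indeed, $\frac5{12}\alpha^2\le\log\cosh\alpha\le\frac12\alpha^2$ for $\alpha\le1$, and the second term has modulus at most $k/10$. Set
$$
\beta=\sqrt2\,n\alpha,\qquad\vartheta_j=k/\beta,\qquad g=\eta\tanh^2\alpha\ge\frac{\eta\alpha^2}2\ge\frac{k^3}{288n^6}.
$$

*Step 1: reduction to $n$ variables.* Write the points of the ball of radius $\beta$ in $\mathbb R^{n+d}$ as $(\sqrt{2n}\,y,\sqrt2\,\zeta)$, where $n|y|^2+|\zeta|^2\le n^2\alpha^2$. In particular, $\|y\|_1\le n\alpha$ and $|\zeta|\le n\alpha$. At such a point,
$$
\mathcal Ze^f=\frac1d\sum_i\big(1+\eta q(\xi^i)\big)e^{\xi^i\cdot y+\zeta_i}.
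$$
Setting $\zeta=0$ changes the right side by at most $2e^{2n\alpha}\|\zeta\|_1/d\le2e^{3n\alpha}/\sqrt d$.

On $\{\pm1\}^n$ we have $e^{\xi\cdot y}=\prod_l(\cosh y_l+\xi_l\sinh y_l)$. The coefficients of $(1+\eta q(\xi))e^{\xi\cdot y}$, as a multilinear polynomial, thus have absolute sum at most $2e^{n\alpha}$. Its sample mean is therefore within $2\delta e^{n\alpha}$ of its mean over the cube, which is
$$
U(y)=\big(1+\eta q(\tanh y)\big)\prod_l\cosh y_l\ \ge\ \tfrac12.
$$
Here $\tanh$ acts componentwise. Since $3n\alpha\le5.5\sqrt{nk}$, condition (7) with $C_1$ large gives
$$
|f-\log U(y)|\le g/4\quad\text{on the whole ball.} \tag{9}
$$

*Step 2: maximising $U$.* Let $|y|^2\le n\alpha^2\le3$. The function $c(u)=\log\cosh\sqrt u$ is increasing. The product formula for $\cosh$ gives
$$
c''(u)=-\sum_{i\ge1}\big(u+(i-\tfrac12)^2\pi^2\big)^{-2}\le-\tfrac1{36}\qquad\text{on }[0,3].
$$
Put $\Delta^2=\sum_l(|y_l|-\alpha)^2$. Expanding $c$ around $\alpha^2$, we find
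$$
\sum_l\log\cosh y_l\le n\log\cosh\alpha-\frac1{72}\sum_l(y_l^2-\alpha^2)^2\le n\log\cosh\alpha-\frac{\alpha^2\Delta^2}{72}.
$$
Comparing $y$ edge by edge with a nearest point of $\{\pm\alpha\}^n$ gives $\eta q(\tanh y)\le gq^*+\eta n^{3/2}\Delta$. As $\eta\le\alpha^4/(144n^3)$,
$$
\log U(y)-n\log\cosh\alpha-gq^*\le\eta n^{3/2}\Delta-\frac{\alpha^2\Delta^2}{72}\le\frac{18\eta^2n^3}{\alpha^2}\le\frac g4.
$$
Conversely, take $y=\alpha\xi$ for a maximum cut $\xi$, and $\zeta=0$. Then
$$
\log U(y)-n\log\cosh\alpha=\log(1+gq^*)\ge gq^*-(gq^*)^2\ge gq^*-g/4.
$$
Combining these bounds with (3), (8) and (9) gives
$$
|m(\beta)-k-g\,(q^*-j)|\le g/2.
$$

*Step 3: the implied volatility.* Recall that $m$ is increasing and 1-Lipschitz. If $q^*\ge j+1$, then $m^{-1}(k)\le\beta-g/2$. If $q^*\le j-1$, then $m^{-1}(k)\ge\beta+g/2$. So $\sigma_0(k)=k/m^{-1}(k)$ lies above or below $\vartheta_j$, respectively, by at least
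$$
\frac{kg}{4\beta^2}\ge\frac g{24n}\ge\frac{k^3}{6912\,n^7}\ge4\varepsilon_0.
$$
Theorem 1 gives $|\sigma_{\rm iv}-\sigma_0(k)|\le\varepsilon_0$. ∎

### 5.2 Lower Bounds on the Network Size

MAX-CUT is NP-complete for simple graphs [14]. The *non-uniform exponential time hypothesis* (ETH) states that, for some $c>0$, 3-SAT on $n$ variables has no circuit family of size $O(2^{cn})$. By the sparsification lemma [19] and the standard linear-size reductions (see [9]), it implies that MAX-CUT on $n$ vertices needs circuits of size $2^{c'n}$ for some $c'>0$ and infinitely many $n$.

We allow the network to depend on everything except the asset prices. For $r=0$ and given $t,k,\Sigma$, let $N(t,k,\Sigma,\varepsilon)$ be the least size of a network that approximates $\sigma_{\rm iv}$ within $\varepsilon$ for all $x\in[-2,2]^d$ with log-moneyness $k$.

**Theorem 3.** *(a) There are correlation matrices $\Sigma_n\succeq I/2$ of dimension $d=\Theta(n^{19})$ such that $N(d^{-2},1/n,\Sigma_n,1/d)$ is not bounded by any polynomial in $d$, unless $\mathrm{NP}\subset\mathrm{P/poly}$. Under non-uniform ETH, it is at least $\exp(cd^{1/19})$ for some $c>0$ and infinitely many $n$.*

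*(b) Assume non-uniform ETH and fix $k\in(0,1]$. There is $c>0$ such that, for infinitely many $d$, some correlation matrix $\Sigma\succeq I/2$ satisfies*
$$
N(t,k,\Sigma,\varepsilon)\ge d^{\,c\log d}\qquad\text{for }\varepsilon=c(\log d)^{-14},\quad t=(\varepsilon/21)^2.
$$

*Both statements also hold for networks that return a price whose implied volatility is within $\varepsilon$ of $\sigma_{\rm iv}$.*

*Proof.* Let $d$ be the least integer satisfying (7). In (a) we take $k=1/n$. Then $d=\Theta(n^{19})$, and $1/d\le\varepsilon_0/21$ for $C_1$ large. In (b), $k$ is fixed, so $n=\Theta((\log d)^2)$ and $\varepsilon\le\varepsilon_0$ for $c$ small. Proposition 2 applies in both cases.

Take a network of size $N$ with the required accuracy. To decide whether $G$ has a cut with at least $b\le|E|$ edges, put $j=2b-|E|-1$. If it has, then $q^*\ge j+1$. Otherwise $q^*\le j-1$.

The log-prices $x_i=\log(dp_i)-k$ lie in $[-2,2]$ and have log-moneyness $k$. At this point the network returns at least $\vartheta_j+2\varepsilon_0$ in the first case and at most $\vartheta_j-2\varepsilon_0$ in the second.

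A Boolean circuit can store the sample, the thresholds and the network weights to polynomial precision. It computes $x$ from $G$, evaluates the network and compares the result with $\vartheta_j$. This decides MAX-CUT on $n$ vertices with size $(Nd)^{O(1)}$. Part (a) follows. In (b) we have $d=2^{O(\sqrt n)}$, so $N\ge2^{\Omega(n)}=d^{\Omega(\log d)}$ infinitely often.

If the network returns a price, we compare it with $e^{-k}\mathrm{BS}(k,\vartheta_j\tau)$ instead. By (1), the margin is at least $\exp(-\mathrm{poly}(d))$, so polynomial precision again suffices. ∎

Part (b) excludes every bound $d^C\exp(C\varepsilon^{-\theta})$ with $\theta<1/7$. Under non-uniform ETH, the exponential in Theorem 2(d) is therefore necessary, up to the power of $1/\varepsilon$. The same construction shows that Proposition 1(a) has no analogue for general calls.

**Corollary 1.** *Suppose a randomised algorithm estimates the call price within a factor $2$, with probability $3/4$, on $\mathcal D$ with $\lambda=1/2$. If it runs in time polynomial in $d$, $1/t$ and the input length, then $\mathrm{NP}\subset\mathrm{BPP}$.*

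*Proof.* Use the instances of Theorem 3(a). The sample can be drawn at random, and (8) can be solved by bisection. By the second bound in (2), the price is above or below $e^{-k}\mathrm{BS}(k,\vartheta_j\tau)$ by a factor of at least $\exp(3\varepsilon_0k^2d^2)>8$. This threshold is at least $\exp(-\mathrm{poly}(d))$, so rounding it and $x$ to polynomially many bits does not affect the comparison. The algorithm therefore decides MAX-CUT. ∎

## 6 Conclusions

Measured in implied volatility, the cost of a parametric basket pricer changes at the forward. Below it, one network of polynomial size covers all models in $\mathcal D$, up to expiry. Above it, no amount of offline training yields such a network unless $\mathrm{NP}\subset\mathrm{P/poly}$, although the same prices are easy to approximate in absolute error.

The chain correlations of the deep parametric PDE method avoid this obstruction, as does a fixed lower bound on the volatility of long-only portfolios. In these cases a network for $\sigma_{\rm iv}$, followed by the one-dimensional Black–Scholes formula, represents the price without any threshold on the time value.

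Our upper bounds are existence results with large exponents, and they do not show that residual training finds the networks. The lower bounds are conditional and concern the uniform error. They use small total variance and correlations of both signs. The mean-square error, general non-negative correlations, and the exact power of $1/\varepsilon$ between $1/7$ and $4$ remain open.
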